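# In Universal Online Decision Making, Bandit Feedback Replaces Exactly the Dominated Forms of Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Wang (2025) proved that, in universal online classification with countably many labels, a right-or-wrong bit is as good as the true label. We determine how far this phenomenon extends. We consider online decision problems with adversarial instances, a Polish action space, a bounded loss, and noisy feedback. These include contextual bandits with general reward classes and episodic reinforcement learning.

Our first result identifies the optimal long-run regret under bandit feedback with the supremum of the margins of certain infinite trees. It also shows that no *dominated* supervision can improve this value. Dominated supervision includes discrete demonstrations, measurements with Gaussian noise, and finite messages of any length from a teacher who knows the target.

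Our second result shows that domination is the exact boundary. Every Borel feedback channel is either dominated, or takes some classification problem from asymptotic error rate one to a bounded expected number of mistakes.

Finally, in the agnostic setting, even noiseless full supervision is equivalent to bandit feedback under a separability condition. For metric and symmetric losses, this condition is necessary for bandit learnability.

**Keywords:** Online Learning, Universal Learning, Contextual Bandits, Supervision, Dominated Experiments

## 1. Introduction

Suppose a company deploys an assistant that carries out tasks for its users. After each task, the user leaves a noisy rating, positive or negative. The company can also buy richer supervision, such as expert demonstrations, written critiques, or time on a simulator. These should make learning faster. Can they also change the performance that the assistant eventually reaches?

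We study this question in the framework of *universal learning* (Bousquet, Hanneke, Moran, van Handel, and Yehudayoff, 2021). There, a learner must succeed on every admissible sequence, but the time it needs may depend on the sequence. Hanneke, Shaeiri, and Wang (2025) answered the question for classification with countably many labels. They showed that bandit feedback and full supervision learn the same concept classes, namely those without an infinite Littlestone tree. They then asked which other kinds of feedback admit such an equivalence.

Their argument guesses the finitely many labels from which a fully supervised learner actually learns. It relies on the labels being countable and on a learner that makes finitely many mistakes. Neither is available in a general decision problem. Actions may range over a continuum, rewards are noisy, and a learner may never find out whether an action was suboptimal. Moreover, it is unclear what should replace the Littlestone tree.

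We give a characterization and an equivalence theorem in this generality. The property of supervision that matters is a classical one from statistics: for each query, the possible laws of the answer have densities with respect to a common measure. Supervision with this property can always be replaced by one noisy loss bit per round. A feedback channel without it cannot.

### 1.1. Related Work and Backgrounds

**Online Learning.** Mistake trees are due to Littlestone (1988), and their bandit version to Daniely, Sabato, Ben-David, and Shalev-Shwartz (2011). Experts indexed by the rounds in which a learner updates were introduced by Ben-David, Pál, and Shalev-Shwartz (2009). Pattern classes and Littlestone trees of higher arity appear in Moran, Sharon, Tsubari, and Yosebashvili (2023).

**Bandit Feedback.** General theories of bandit learnability have mostly concerned uniform guarantees. Foster, Kakade, Qian, and Rakhlin (2021) bound regret through the decision-estimation coefficient. Hanneke and Yang (2023) show that learnability with noiseless real rewards can be undecidable. For noisy bandits without contexts, Hanneke and Wang (2025, 2026) characterize uniform learnability by maximin volumes; see also Chen et al. (2024). The necessity proof of Hanneke and Wang (2025) runs a learner on fabricated feedback, an idea we also use.

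**Universal Learning.** Bousquet et al. (2021) introduced infinite trees and Gale–Stewart games to this subject, and Hanneke, Moran, and Zhang (2023) treated multiclass learning. The closest work to ours is Hanneke, Shaeiri, and Wang (2025). We follow their plan of passing through countably many experts, and our tree extends their universal bandit Littlestone (UBL) tree. Lu (2024, 2026) studies finitely many mistakes against a fixed binary target. Blanchard, Hanneke, and Jaillet (2022, 2023) study universal contextual bandits under restrictions on the context process. We know of no earlier characterization of the reward classes that are universally learnable under adversarial contexts.

**Dominated Experiments.** Dominated families go back to Halmos and Savage (1949), and their separability in total variation to Berger (1951). Ryabko (2009) uses domination to describe predictable classes of processes. Our Lemma 11 is in the spirit of the perfect set theorem for orthogonal measures of Burgess and Mauldin (1981). We prove the form that we need.

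### 1.2. Overview of the Main Results

#### 1.2.1. Online Decision Making Framework

In round $t$, the learner sees an instance $x_t$ and chooses an action $a_t$. A hidden outcome $y_t$ determines its loss $\ell(x_t,y_t,a_t)$ and a benchmark $b(x_t,y_t)$. Their difference is the *gap*, and *regret* is the long-run average of the expected gaps.

Under *bandit feedback*, the learner sees a random bit whose mean is its loss. Under a general *supervisor* $K$, it asks a query and receives a random answer, which may depend on all instances and outcomes so far. We write $V(K)$ for the optimal worst-case regret, and $V(\mathrm{bf})$ for this value under bandit feedback. Section 2 gives the formal definitions and the regularity assumptions.

#### 1.2.2. Realizable Setting

A *mixed bandit Littlestone tree* has an instance at each node and one outgoing edge for each distribution over actions. It is shattered with margin $\varepsilon$ if, along every infinite branch, some realizable sequence gives every distribution on the branch a gap above $\varepsilon$. Let $\tau$ be the supremum of these margins. The definition of $\tau$ involves no feedback and no averaging over time.

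**Theorem 1** *For every problem, the following hold.*

- *Some learner with bandit feedback has regret at most $\tau$ on every realizable sequence.*
- *For every dominated supervisor, every learner using it, and every $\varepsilon<\tau$, there is a realizable sequence on which the expected gap exceeds $\varepsilon$ in every round.*

*In particular, $V(\mathrm{bf})=\tau$. Sublinear cumulative regret is achievable with bandit feedback if and only if no tree is shattered with a positive margin.*

**Corollary 2** *Every dominated supervisor $K$ satisfies $V(K)\ge V(\mathrm{bf})$, with equality if its answers include the bandit bit.*

For example, suppose a teacher knows the target exactly and sends an arbitrarily long finite message after every round. Anything that can be learned from this teacher can be learned from noisy ratings alone.

The next theorem shows that domination cannot be weakened. A *channel* is a supervisor whose answer law depends only on the current outcome and the query.

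**Theorem 3** *Every channel $K$ on an outcome space $\mathcal Y$ satisfies the following dichotomy.*

- *If $K$ is dominated, then $V(K)\ge V(\mathrm{bf})$ for every problem with outcome space $\mathcal Y$.*
- *Otherwise, there is a classification problem with outcome space $\mathcal Y$, and with countably many instances and labels, for which $V(\mathrm{bf})=1$. On this problem, a learner using $K$ makes a uniformly bounded expected number of mistakes.*

In the common models, the tree takes a simpler form (see Definition 8).

**Theorem 4**

1. *Consider a problem with benchmark $\inf_a\ell(x,y,a)$ that either has finitely many actions or is noisy multiclass classification. It is learnable with bandit feedback if and only if no pure tree is shattered with a positive margin.*
2. *If the action space is compact and the loss is continuous in the action, then $\tau$ is the supremum of the margins of shattered weighted Littlestone trees. These trees are finitely branching.*
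3. *For multiclass classification with countably many labels, $\tau=1-1/k$. Here $k\in\{1,2,\dots,\infty\}$ is the supremum of the arities of the infinite Littlestone trees of the class.*

The case $k=1$ of part 3 recovers the learnability criterion of Hanneke, Shaeiri, and Wang (2025). For $k\ge2$, it shows with Corollary 2 that bandit feedback and full supervision have the same optimal error rate on unlearnable classes too.

#### 1.2.3. Agnostic Setting

Here the outcomes are unrestricted. The learner competes with a sequence of actions whose prefixes are consistent with a concept class $\mathcal C\subseteq\mathcal A^{\mathcal X}$. Theorem 1 still applies. However, *full supervision* (fs), which reveals $y_t$ exactly, is not dominated when $\mathcal Y$ is uncountable, so it needs a separate argument. Put
$$\mathcal C(x)=\{c(x):c\in\mathcal C\},\qquad d_x(a,a')=\sup_y|\ell(x,y,a)-\ell(x,y,a')|.$$

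**Theorem 5** *In the agnostic setting, the following hold.*

- *If every $\mathcal C(x)$ is separable under $d_x$, then $V(\mathrm{fs})=V(\mathrm{bf})=\tau$.*
- *For a metric or symmetric loss, $\mathcal C$ is learnable with bandit feedback if and only if it is learnable with full supervision and every $\mathcal C(x)$ is separable under $d_x$.*

The first part covers all losses on countable action spaces. It also covers all losses that are uniformly Lipschitz on a separable metric space of actions.

### 1.3. Overview of the Techniques

#### 1.3.1. Realizable Setting

We show a supervised learner only those rounds in which its expected gap is large. There can be only finitely many such rounds, as in the locking sequence argument of Blum and Blum (1975).

The transcript of these rounds cannot be guessed, since it may range over a continuum. Instead, we guess its *law*, up to a small error in total variation. Countably many guesses suffice if the possible laws are dominated. The difficulty is that each query has its own dominating measure, and a learner may randomize over uncountably many queries. We handle this with a structure lemma, which says that every undominated family can transmit an arbitrary infinite binary string. The same lemma yields Theorem 3.

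To obtain the tree, we use a game in which the adversary discloses the outcomes one digit at a time. This is the unfolding method of descriptive set theory (Kechris, 1995, Section 21).

#### 1.3.2. Agnostic Setting

Since outcomes are unrestricted, we may show the supervised learner substitutes for the true ones. Separability provides a countable supply of substitutes that exposes every large gap.

### 1.4. Organization

Section 2 contains the definitions. Section 3 proves Theorems 1, 3, and 4, and Section 4 proves Theorem 5. Section 5 discusses limitations and open questions.

## 2. Notations, Definitions, and Preliminaries

**Model Setting.** A *problem* consists of:

- a non-empty set $\mathcal X$ of instances;
- non-empty Polish spaces $\mathcal Y$ of outcomes and $\mathcal A$ of actions;
- a loss $\ell:\mathcal X\times\mathcal Y\times\mathcal A\to[0,1]$ and a benchmark $b:\mathcal X\times\mathcal Y\to[0,1]$;
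- a *pattern class* $\mathcal P$, that is, a set of finite sequences over $\mathcal X\times\mathcal Y$ closed under taking subsequences.

An infinite sequence is *realizable* if all its prefixes lie in $\mathcal P$. We assume that at least one such sequence exists. Every infinite subsequence of a realizable sequence is realizable. We make two regularity assumptions.

- **(R1)** For each $x$, the function $\ell(x,\cdot,\cdot)$ is Borel.
- **(R2)** The sets $\{y:b(x,y)<r\}$ and $\{y_{\le t}:((x_s,y_s))_{s\le t}\in\mathcal P\}$ are analytic, for all $x$, $r$, and $x_{\le t}$.

The benchmark $\inf_a\ell(x,y,a)$ satisfies its part of (R2), because projections of Borel sets are analytic.

Let $\Delta(\mathcal A)$ be the set of Borel probability measures on $\mathcal A$, called *mixed actions*. We identify an action with its point mass and write
$$\ell(x,y,q)=\int\ell(x,y,a)\,q(da),\qquad \operatorname{gap}(x,y,q)=\ell(x,y,q)-b(x,y).$$

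The framework includes the following models.

- *Multiclass classification.* Here $\mathcal Y=\mathcal A$ is countable, $\ell=\mathbb I[a\ne y]$, and $b=0$. The class $\mathcal P$ consists of the samples consistent with an arbitrary non-empty concept class.
- *Contextual bandits.* The outcomes parametrize a class of mean reward functions $f_y(x,a)$, Borel in $(y,a)$. We take $\ell=1-f_y(x,a)$ and $b=\inf_a\ell$, and $\mathcal P$ consists of the sequences with a constant outcome.
- *Noisy multiclass classification.* This is the contextual bandit problem in which $\mathcal A$ is countable and $f_y(x,\cdot)$ is a probability vector, namely the law of the label.
- *Episodic reinforcement learning.* This is the contextual bandit problem in which $x$ is a task, $y$ is an environment, $a$ is a policy, and $f_y(x,a)$ is the expected normalized return.

**Supervision.** A *supervisor* has Polish spaces $\mathcal U$ of queries and $\mathcal O$ of answers. For each $x_{\le t}$, it has a Borel probability kernel $K(x_{\le t},\cdot)$ from $\mathcal Y^t\times\mathcal A\times\mathcal U$ to $\mathcal O$.

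A *learner* draws a uniform seed $\omega\in[0,1]$. In round $t$ it chooses
$$(a_t,u_t)=\pi_{x_{\le t}}(\omega,o_{<t}),$$
where each $\pi_{x_{\le t}}$ is Borel. It then receives $o_t\sim K(x_{\le t},y_{\le t},a_t,u_t)$. No measurability in the instances is required.

**Bandit Feedback.** This is the supervisor whose answer is a Bernoulli variable with mean $\ell(x_t,y_t,a_t)$.

**Definition 6 (Regret)** *The regret of a learner on a sequence is*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[\operatorname{gap}(x_t,y_t,a_t)].$$
*The value $V(K)$ is the infimum, over learners using $K$, of the supremum of the regret over realizable sequences. The problem is learnable with $K$ if $V(K)\le0$.*

**Definition 7 (Domination)** *A family of probability measures is dominated if its members are all absolutely continuous with respect to one $\sigma$-finite measure, or equivalently one probability measure. A supervisor is dominated if $\{K(x_{\le t},y_{\le t},a,u):y_{\le t}\in\mathcal Y^t\}$ is dominated for each fixed $x_{\le t}$, $a$, and $u$.*

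A supervisor is dominated if its answer space is countable. It is also dominated if its answers have Lebesgue densities on $\mathbb R^d$, as they do after adding any nondegenerate Gaussian noise. Appending the bandit bit preserves domination.

**Definition 8 (Trees)** *A mixed bandit Littlestone (MBL) tree assigns an instance $x(q_1,\dots,q_n)$ to every finite sequence of mixed actions, including the empty one. It is shattered with margin $\varepsilon\in\mathbb R$ if the following holds for every infinite sequence $q_1,q_2,\dots$. With $x_t=x(q_{<t})$, there are outcomes $y_t$ such that $((x_t,y_t))_{t\ge1}$ is realizable and*
$$\operatorname{gap}(x_t,y_t,q_t)>\varepsilon\quad\text{for all }t.$$
*We let $\tau\in[-1,1]$ be the supremum of the margins of shattered MBL trees. We also use three variants.*

- *A pure tree is defined in the same way, with actions in place of mixed actions.*
- *In a weighted Littlestone tree of margin $\varepsilon$, each node has an instance and finitely many outgoing edges. The edges carry continuous functions $g_j:\mathcal A\to\mathbb R$, some convex combination of which exceeds $\varepsilon$ everywhere. The tree is shattered if every infinite branch admits a realizable sequence, with the instances of the branch, in which $\operatorname{gap}(x_t,y_t,\cdot)$ is at least the function on the $t$-th edge for all $t$.*
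- *In an infinite $k$-ary Littlestone tree for a concept class, each node has an instance and $k$ outgoing edges with distinct labels. Every finite path from the root is consistent with a concept.*

For multiclass classification, a pure tree shattered with a margin in $(0,1)$ is exactly an infinite shattered UBL tree.

**Definition 9 (Cover)** *An expert maps each finite sequence of instances to a mixed action. An $\varepsilon$-cover is a countable set of experts such that, on every realizable sequence, some member $e$ satisfies $\operatorname{gap}(x_t,y_t,e(x_{\le t}))\le\varepsilon$ for all but finitely many $t$.*

We use three standard facts, all found in Kechris (1995). Write $\mathcal N=\mathbb N^{\mathbb N}$.

- **(F1)** Every non-empty Polish space is a continuous image of $\mathcal N$. Analytic sets are closed under countable unions, countable intersections, and Borel preimages. Every analytic subset of a Polish space $W$ is the projection of a closed subset of $W\times\mathcal N$.
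- **(F2)** A Borel map between Polish spaces becomes continuous under a finer Polish topology on its domain.
- **(F3)** (Gale–Stewart) Consider an infinite two-player game of perfect information with arbitrary move sets. If every win of one specified player is decided at a finite stage, then one of the players has a winning strategy.

## 3. Realizable Setting

The core of this section is the following equivalence.

**Theorem 10** *For every problem and every $v\in\mathbb R$, the following are equivalent.*

1. *$\tau\le v$.*
2. *There is an $\varepsilon$-cover for every $\varepsilon>v$.*
3. *Some learner with bandit feedback has regret at most $v$ on every realizable sequence.*
4. *$V(K)\le v$ for some dominated supervisor $K$.*

We prove it in Section 3.4, after establishing the necessary lemmas.

### 3.1. The Structure of Undominated Families

For $\xi\in\{0,1\}^{\mathbb N}$, let $\xi|n$ be its prefix of length $n$. Strings of equal length are ordered lexicographically.

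**Lemma 11** *Let $w\mapsto P_w$ be a Borel probability kernel between Polish spaces $W$ and $O$. Suppose that $\{P_w\}$ is not dominated. Then there are $\delta>0$, a continuous injection $\xi\mapsto w_\xi$ from $\{0,1\}^{\mathbb N}$ into $W$, and, for each $n$, pairwise disjoint Borel sets $(E_s)_{s\in\{0,1\}^n}$, with the following property. Whenever $w=w_\xi$ and $s=\xi|n$,*
$$P_w(E_s)>\delta\qquad\text{and}\qquad P_w\Big(\bigcup_{s'\in\{0,1\}^n,\ s'>s}E_{s'}\Big)<\frac\delta3.\tag{1}$$

**Proof** Fix a countable algebra $\mathcal E$ that generates the Borel sets of $O$. By (F2), refine the topology of $W$ so that $w\mapsto P_w(E)$ is continuous for every $E\in\mathcal E$. Fix a complete metric for this topology.

Call $B\subseteq W$ *$\delta$-small* if there is a probability measure $\nu$ such that $P_w(E)\le\delta$ for all $w\in B$ and all $\nu$-null Borel sets $E$. A countable union of $\delta$-small sets is $\delta$-small, since we can mix their measures $\nu$ with positive weights.

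If $W$ were $(1/n)$-small for every $n$, such a mixture would dominate the family. So fix $\delta>0$ for which $W$ is not $\delta$-small. The union $G$ of all $\delta$-small open sets is $\delta$-small, by second countability. Hence $F=W\setminus G$ is closed and non-empty. No non-empty relatively open subset of $F$ is $\delta$-small. Indeed, if $N$ is open and $N\cap F$ is $\delta$-small, then so is $N\subseteq(N\cap F)\cup G$, and therefore $N\subseteq G$.

We construct non-empty relatively open sets $N_s\subseteq F$, starting from $N_\emptyset=F$. Suppose level $n-1$ is built, and list the strings of length $n$ as $s_1<\dots<s_m$. For $i=1,\dots,m$, choose a point $w_i$ in the set assigned to the parent of $s_i$, and a Borel set $E'_i$, such that
$$P_{w_i}(E'_i)>\delta,\qquad P_{w_j}(E'_i)=0\quad\text{for all }j<i.$$
This is possible because the parent's set is not $\delta$-small. Take $\nu$ to be the average of the earlier $P_{w_j}$, or any probability measure if $i=1$.

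Replace each $E'_i$ by $E'_i\setminus\bigcup_{j>i}E'_j$. The sets are now disjoint, and both displayed properties still hold. Approximate them by members of $\mathcal E$ with respect to the finite measure $\sum_iP_{w_i}$, and make the approximations disjoint. Sufficiently close approximations give disjoint sets $E_{s_i}\in\mathcal E$ for which (1) holds at each pair $(w_i,s_i)$.

By continuity, (1) holds for $s_i$ throughout a relatively open neighborhood $N_{s_i}$ of $w_i$. Choose it with diameter at most $2^{-n}$ and with closure inside the parent's set.

Let $w_\xi$ be the unique point of $\bigcap_nN_{\xi|n}$. This map is continuous in the refined topology, and hence in the original one. For $s<s'$ of equal length, $P_w(E_{s'})$ is below $\delta/3$ on $N_s$ and above $\delta$ on $N_{s'}$. These sets are therefore disjoint, so the map is injective. ∎

The next lemma shows that randomizing a query preserves domination. It does not assume that the dominating measures depend measurably on the query.

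**Lemma 12** *Let $Q$ be a Borel probability kernel from $W\times H$ to $O$, where all three spaces are Polish. Suppose $\{Q(w,h):w\in W\}$ is dominated for each $h$. Then, for every Borel probability measure $\lambda$ on $H$, the measures*
$$P_w(dh,do)=\lambda(dh)\,Q(w,h)(do),\qquad w\in W,$$
*form a dominated family.*

**Proof** Suppose not. Lemma 11 gives $\delta$, points $w_\xi$, and sets $E_s\subseteq H\times O$. Write $E_s^h$ for the section at $h$. Let $\xi$ be uniformly random, and put
$$\phi_n(h)=\mathbb E_\xi\big[Q(w_\xi,h)(E^h_{\xi|n})\big].$$
By (1) and Fubini's theorem, $\int\phi_n\,d\lambda\ge\delta$ for every $n$.

Fix $h$ and a probability measure $\nu$ dominating $\{Q(w,h):w\in W\}$. The sections at level $n$ are disjoint, so $\mathbb E_\xi[\nu(E^h_{\xi|n})]\le2^{-n}$. These bounds are summable, so $\nu(E^h_{\xi|n})\to0$ for almost every $\xi$. For each such $\xi$, absolute continuity gives $Q(w_\xi,h)(E^h_{\xi|n})\to0$.

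Bounded convergence now gives $\phi_n(h)\to0$ for every $h$, and then $\int\phi_n\,d\lambda\to0$. This is a contradiction. ∎

### 3.2. From Supervision to Experts

Fix a learner and a dominated supervisor. The *transcript* after $t$ rounds is $h_t=(\omega,o_1,\dots,o_t)$. Let $\mu(x_{\le t},y_{\le t})$ be its law.

**Lemma 13** *For each $x_{\le t}$, there is a countable set $S(x_{\le t})\subseteq\mathcal Y^t$ whose transcript laws are dense, in total variation, in $\{\mu(x_{\le t},y_{\le t}):y_{\le t}\in\mathcal Y^t\}$.*

**Proof** We show by induction that this family is dominated by a probability measure $\lambda_t$. For $t=0$, take Lebesgue measure on $[0,1]$. For the inductive step, put
$$Q(y_{\le t},h)=K\big(x_{\le t},y_{\le t},\pi_{x_{\le t}}(h)\big).$$
By Lemma 12, the measures $\lambda_{t-1}\otimes Q(y_{\le t},\cdot)$ are dominated by some $\lambda_t$. Therefore
$$\mu(x_{\le t},y_{\le t})=\mu(x_{<t},y_{<t})\otimes Q(y_{\le t},\cdot)\ \ll\ \lambda_{t-1}\otimes Q(y_{\le t},\cdot)\ \ll\ \lambda_t.$$
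The transcript space is Polish, so $L^1(\lambda_t)$ is separable. The set of densities of our family is then separable as well. ∎

The induction takes one step per query. It therefore also covers any prescribed finite number of successive queries after each round, such as calls to a simulator.

For a finite sequence $\sigma$ over $\mathcal X\times\mathcal Y$, let $q(\sigma,x)$ be the law of the learner's next action when it is run on $\sigma$ and then shown $x$. This law averages over the seed and all answers.

**Lemma 14** *Suppose that on no realizable sequence does the learner's expected gap exceed $\varepsilon$ in every round. Then there is an $(\varepsilon+\eta)$-cover for every $\eta>0$.*

**Proof** Enumerate each set $S(x_{\le t})$ from Lemma 13, allowing repetitions. We define one expert for each finite set $J=\{t_1<\dots<t_m\}\subset\mathbb N$ and each $i\in\mathbb N$, with the convention $t_0=0$.

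Up to round $t_m$, the expert plays a fixed action. It then forms a sequence $\sigma'$ by pairing $x_{t_1},\dots,x_{t_m}$ with the $i$-th element of $S(x_{t_1},\dots,x_{t_m})$. In each round $t>t_m$, it plays $q(\sigma',x_t)$. There are countably many such experts.

Fix a realizable sequence, and let $\sigma_0$ be empty. Given $\sigma_m$ and $t_m$, let $t_{m+1}$ be the first $t>t_m$ with
$$\operatorname{gap}(x_t,y_t,q(\sigma_m,x_t))>\varepsilon.$$
Append that pair $(x_t,y_t)$ to $\sigma_m$ to obtain $\sigma_{m+1}$.

If this process never stopped, it would select a realizable subsequence on which the learner's expected gap always exceeds $\varepsilon$. So it stops at some $m$, and $q(\sigma_m,x_t)$ has gap at most $\varepsilon$ for every $t>t_m$.

Take $J=\{t_1,\dots,t_m\}$. Choose $i$ so that the transcript laws of $\sigma'$ and $\sigma_m$ are within $\eta$ in total variation. These two sequences have the same instances, so the next action is the same function of the transcript in both runs. Hence $q(\sigma',x)$ and $q(\sigma_m,x)$ are within $\eta$ in total variation, simultaneously for all $x$. Since losses lie in $[0,1]$, expert $(J,i)$ has gap at most $\varepsilon+\eta$ after round $t_m$. ∎

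### 3.3. From Experts to Bandit Feedback

Blanchard et al. (2022) show how to compete with countably many experts under bandit feedback. For completeness, we give a short version based on online gradient descent (Zinkevich, 2003). Write $\mathbf 1_i$ for the $i$-th unit vector.

---

**Universal Learning Algorithm with Bandit Feedback**

Input: experts $e_1,e_2,\dots$

For $k=1,2,\dots$, set $p$ to the uniform distribution on $\{1,\dots,k\}$ and repeat the following for $k^{10}$ rounds.

1. With probability $1/k$, *explore*: draw $I_t$ uniformly from $\{1,\dots,k\}$. Otherwise, draw $I_t\sim p$.
2. Play $a_t\sim e_{I_t}(x_{\le t})$ and observe the feedback $r_t$.
3. Set $\hat L_t=k^2r_t\mathbf 1_{I_t}$ if exploring, and $\hat L_t=0$ otherwise.
4. Replace $p$ by the Euclidean projection of $p-k^{-5}\hat L_t$ onto the simplex.

---

**Lemma 15** *Put $L_t(i)=\ell(x_t,y_t,e_i(x_{\le t}))$. On every sequence, almost surely, for all $i$,*
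$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\ell(x_t,y_t,a_t)-L_t(i)\big)\le0.$$

**Proof** We use only that $r_t$ has conditional mean $\ell(x_t,y_t,a_t)$ and conditional second moment at most some $M\ge1$.

Fix $i$ and an epoch $k\ge i$. Sums below range over this epoch, $p_t$ is the value of $p$ in round $t$, and $\mathbb E_t$ conditions on the past. We have $\mathbb E_t\hat L_t=(L_t(1),\dots,L_t(k))$ and $\mathbb E_t\|\hat L_t\|^2\le Mk^3$.

Projection does not increase the distance to $\mathbf 1_i$. Expanding $\|p_t-k^{-5}\hat L_t-\mathbf 1_i\|^2$ and telescoping gives
$$\sum_t\langle p_t-\mathbf 1_i,\hat L_t\rangle\le k^5+\frac1{2k^5}\sum_t\|\hat L_t\|^2.$$
The right side is nonnegative and has expectation at most $2Mk^8$.

Let $Z_t=L_t(I_t)-L_t(i)-\langle p_t-\mathbf 1_i,\hat L_t\rangle$. Then $\mathbb E_tZ_t\le1/k$ and $\mathbb E_tZ_t^2\le6Mk^3$. Martingale differences are orthogonal, so
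$$\mathbb E\Big|\sum_t(Z_t-\mathbb E_tZ_t)\Big|\le\sqrt{6Mk^{13}}.$$
Thus $R_k=\sum_t(L_t(I_t)-L_t(i))$ satisfies
$$\mathbb E\Big[\Big(\frac{R_k}{k^{10}}-\frac1k\Big)^+\Big]=O(Mk^{-2}).$$
These bounds are summable, so $\limsup_kR_k/k^{10}\le0$ almost surely.

The first $i$ epochs and the unfinished epoch occupy a vanishing fraction of the first $T$ rounds. This proves the claim with $L_t(I_t)$ in place of $\ell(x_t,y_t,a_t)$. The differences between these two quantities are bounded martingale differences, so their averages tend to zero almost surely. Finally, intersect the resulting events over all $i$. ∎

### 3.4. Mixed Bandit Littlestone Tree

Fix $\varepsilon$. The set $\{y:\operatorname{gap}(x,y,q)>\varepsilon\}$ is analytic, since it is the union over rational $r$ of the sets $\{y:\ell(x,y,q)>r+\varepsilon,\ b(x,y)<r\}$. Write it in any way as a union of analytic sets $B_j(x,q)$, $j\in\mathbb N$. For Theorem 10, each $B_j$ can be the whole set. Finer decompositions are used in Section 3.6.

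**Lemma 16** *Exactly one of the following holds.*

1. *There is an $\varepsilon$-cover.*
2. *Some MBL tree is shattered with margin $\varepsilon$.*

*In the second case, the tree can be chosen with an index on each edge, so that every branch is witnessed by outcomes $y_t\in B_{j_t}(x_t,q_t)$, where $j_t$ is the index on its $t$-th edge.*

**Proof** Suppose both statements hold, and enumerate the cover as $e_1,e_2,\dots$. Choose $i(t)$ taking every value infinitely often, and follow the branch $q_t=e_{i(t)}(x_{\le t})$. On the realizable sequence witnessing this branch, every expert has gap above $\varepsilon$ infinitely often. This is a contradiction.

It remains to show that one of the statements holds. Fix a continuous surjection $\psi:\mathcal N\to\mathcal Y$. By (R2) and (F1), the set
$$\Big\{\alpha_{\le t}\in\mathcal N^t:\ ((x_s,\psi(\alpha_s)))_{s\le t}\in\mathcal P,\ \ \psi(\alpha_t)\in B_j(x_t,q)\Big\}$$
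is the projection of a closed set $F(x_{\le t},q,j)\subseteq\mathcal N^t\times\mathcal N$.

Consider a game in which the adversary gradually writes down elements $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$ of $\mathcal N$. Stage $t$ has three moves.

1. The adversary plays $x_t\in\mathcal X$.
2. The learner plays $q_t\in\Delta(\mathcal A)$.
3. The adversary plays a message $m_t$. It contains an index $j_t$, the first $t$ digits of $\alpha_t$ and $\beta_t$, and the $t$-th digits of $\alpha_s$ and $\beta_s$ for all $s<t$.

The adversary wins if $(\alpha_{\le t},\beta_t)\in F(x_{\le t},q_t,j_t)$ for every $t$. These sets are closed, so any failure is decided by finitely many digits. By (F3), one player has a winning strategy.

If the adversary has one, its instances define an MBL tree and its indices $j_t$ label the edges. On each branch, the outcomes $y_t=\psi(\alpha_t)$ have the required properties.

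Suppose instead that the learner has a winning strategy $\varphi$. For all rounds $t_1<\dots<t_n$ and messages $m_1,\dots,m_n$, define an expert that plays
$$\varphi(x_{t_1},m_1,\dots,x_{t_n},m_n,x_t)$$
in rounds $t>t_n$, and a fixed action earlier. Messages are finite tuples of integers, so there are countably many experts.

Suppose that, on some realizable sequence, each of these experts has gap above $\varepsilon$ infinitely often. We build a play that defeats $\varphi$. Given $n$ stages, take a round $t_{n+1}>t_n$ in which the corresponding expert has gap above $\varepsilon$, where $t_0=0$. The adversary plays $x_{t_{n+1}}$. The strategy answers with that expert's mixed action, which we call $q_{n+1}$.

Choose $j_{n+1}$ with $y_{t_{n+1}}\in B_{j_{n+1}}(x_{t_{n+1}},q_{n+1})$, and choose $\alpha_{n+1}$ with $\psi(\alpha_{n+1})=y_{t_{n+1}}$. The selected subsequence lies in $\mathcal P$. Hence there is $\beta_{n+1}$ with
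$$(\alpha_{\le n+1},\beta_{n+1})\in F(x_{t_1},\dots,x_{t_{n+1}},q_{n+1},j_{n+1}).$$
The choices made so far determine $m_{n+1}$. The adversary wins the resulting infinite play, a contradiction. So the experts form an $\varepsilon$-cover. ∎

**Proof of Theorem 10** Lemma 16 shows that statements 1 and 2 are equivalent.

Assume statement 2. Run the algorithm on the union of $(v+1/n)$-covers over all $n$. By Lemma 15, on every realizable sequence the average gap has limit superior at most $v$ almost surely. Gaps are bounded, so the reverse Fatou lemma gives statement 3.

Statement 3 implies statement 4, because bandit feedback is dominated.

Finally, assume statement 4, and let $v<\varepsilon'<\varepsilon$. Some learner has regret below $\varepsilon'$ on every realizable sequence. Its expected gap cannot exceed $\varepsilon'$ in every round of such a sequence, so Lemma 14 gives an $\varepsilon$-cover. ∎

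**Proof of Theorem 1 and Corollary 2** The first part of Theorem 1 is Theorem 10 with $v=\tau$. If the second part failed for some $\varepsilon<\tau$, Lemma 14 would give an $(\varepsilon+\eta)$-cover for every $\eta>0$. Theorem 10 would then give $\tau\le\varepsilon$, a contradiction.

It follows that $V(K)\ge\tau=V(\mathrm{bf})$ for every dominated $K$. If the answers include the bandit bit, the learner can ignore the rest, which gives equality. ∎

The learner in Theorem 1 works unchanged with any conditionally unbiased loss estimates of bounded conditional second moment. Its guarantee also holds against adaptive adversaries that produce realizable sequences. For this, the losses must be random variables and each $L_t(i)$ must be measurable with respect to the past, so that the proof of Lemma 15 applies as written.

### 3.5. Undominated Channels

**Proof of Theorem 3** The first part follows from Corollary 2. For the second, fix a query $u$ whose family of answer laws, indexed by $y\in\mathcal Y$, is not dominated. Lemma 11 gives $\delta$, outcomes $y_\xi$, and sets $E_s$.

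Let $\mathcal X=\mathbb N$, let $\mathcal A$ be the set of finite binary strings, and let $b=0$. Define
$$\ell(n,y_\xi,a)=\mathbb I[a\ne\xi|n],$$
and put $\ell=1$ for all other outcomes. Let $\mathcal P$ consist of the sequences whose outcomes all equal a single $y_\xi$. The map $\xi\mapsto y_\xi$ is a homeomorphism onto a compact set, so (R1) and (R2) hold. This is classification with the fixed target $n\mapsto\xi|n$.

Fix $k$, and consider the MBL tree whose instance in round $t$ is $kt$. Given a branch $q_1,q_2,\dots$, choose $\xi$ in blocks of $k$ bits. Among the $2^k$ extensions of $\xi|k(t-1)$ by one block, choose one with $q_t$-mass at most $2^{-k}$. Every gap on the branch is then at least $1-2^{-k}$. Since $k$ is arbitrary, $V(\mathrm{bf})=\tau=1$.

The supervised learner always asks $u$. After $t\ge1$ answers, on instance $n$, it predicts the largest $s\in\{0,1\}^n$ for which $E_s$ contains more than $2\delta t/3$ of the answers. If there is no such string, it predicts arbitrarily.

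This prediction is correct whenever $E_{\xi|n}$ has empirical frequency above $2\delta/3$ and the union of the later sets has frequency at most $2\delta/3$. By (1) and Hoeffding's inequality, the mistake probability is at most $2e^{-2\delta^2t/9}$, for every $n$ and $\xi$. Summing over $t$ and counting the first round gives at most $1+9/\delta^2$ expected mistakes. ∎

### 3.6. Simpler Trees

**Proof of Theorem 4**

*Part 1.* Restricting a shattered MBL tree to point masses gives a shattered pure tree with the same margin.

Conversely, take a pure tree shattered with margin $\varepsilon\in(0,1)$. Build an MBL tree by following, for each mixed action $q$, the edge of an action $a$ with the largest $q$-mass. Fix $(x,y)$ for which $a$ has gap above $\varepsilon$. It suffices to bound the gap of $q$ from below.

All gaps are nonnegative. So if $\mathcal A$ is finite, the gap of $q$ exceeds $\varepsilon/|\mathcal A|$.

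In noisy classification, let $G$ be the set of labels with gap at most $\varepsilon/2$. The most likely label has probability above $\varepsilon$, so every label in $G$ has probability above $\varepsilon/2$. Hence $|G|\le2/\varepsilon$. Since $a\notin G$,
$$q(G)\le|G|\,q(a)\le\frac2\varepsilon\,q(\mathcal A\setminus G).$$
Thus $q(\mathcal A\setminus G)\ge\varepsilon/3$, and the gap of $q$ exceeds $\varepsilon^2/6$.

*Part 2.* At each node of a weighted tree of margin $\varepsilon$, every $q$ has an edge with $\int g_j\,dq>\varepsilon$. Following such edges turns a shattered weighted tree into an MBL tree shattered with margin $\varepsilon$.

Conversely, suppose an MBL tree is shattered with margin $\varepsilon$. Let $g_1,g_2,\dots$ be uniformly dense in the continuous functions on $\mathcal A$. Define
$$B_j(x,q)=\{y:\operatorname{gap}(x,y,\cdot)\ge g_j\}\quad\text{if }\int g_j\,dq>\varepsilon,$$
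and $B_j(x,q)=\emptyset$ otherwise. These sets are analytic, because the inequality only needs to be checked on a countable dense set of actions. Their union is $\{y:\operatorname{gap}(x,y,q)>\varepsilon\}$, because every continuous function can be uniformly approximated from below by the $g_j$.

Take the indexed tree from Lemma 16. At any node, consider the open sets $\{q:\int g_j\,dq>\varepsilon\}$ for the indices $j$ on its outgoing edges. They cover $\Delta(\mathcal A)$, which is compact in the weak topology. Keep finitely many edges, with indices $j_1,\dots,j_m$, whose sets still cover it.

The compact convex set $\{(\int g_{j_i}\,dq)_{i\le m}:q\in\Delta(\mathcal A)\}$ is disjoint from $(-\infty,\varepsilon]^m$. Strict separation gives a convex combination of the $g_{j_i}$ that exceeds $\varepsilon$ everywhere. Pruning in this way at every node yields a shattered weighted tree of margin $\varepsilon$.

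*Part 3.* At each node of an $m$-ary Littlestone tree, every $q$ gives some edge label mass at most $1/m$. Following these edges shows that $\tau\ge1-1/m$. Hence $\tau\ge1-1/k$, which settles the case $k=\infty$.

Suppose $k$ is finite and $\tau>1-1/k$. Apply Lemma 16 with $\varepsilon=1-1/k$, using labels as indices. Take $B_j(x,q)=\{j\}$ if $q(j)<1/k$, and $B_j(x,q)=\emptyset$ otherwise.

At each node of the resulting tree, the outgoing edges carry more than $k$ distinct indices. Otherwise, the uniform distribution $q$ on these indices would satisfy $q(j)\ge1/k$ for the index $j$ on its own edge, making $B_j(x,q)$ empty. Keeping $k+1$ edges with distinct indices at each node gives an infinite $(k+1)$-ary Littlestone tree. This contradicts the definition of $k$. ∎

## 4. Agnostic Setting

We use the comparator model of Hanneke, Shaeiri, and Wang (2025). The adversary chooses triples $(x_t,y_t,a_t^*)$. The outcomes $y_t$ are unrestricted, and each prefix of $((x_t,a_t^*))_{t\ge1}$ must be consistent with a concept in a non-empty class $\mathcal C\subseteq\mathcal A^{\mathcal X}$. The benchmark is $\ell(x_t,y_t,a_t^*)$.

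We assume (R1), and we assume that each set $\{(c(x_1),\dots,c(x_t)):c\in\mathcal C\}$ is analytic. The latter is automatic for countable $\mathcal A$. This is then a problem in the sense of Section 2, with outcome space $\mathcal Y\times\mathcal A$. Full supervision reveals $y_t$ but not $a_t^*$.

A loss is *metric* if $\mathcal Y=\mathcal A$ and each $\ell(x,\cdot,\cdot)$ is a metric. This metric need not induce the Polish topology, so the 0-1 loss is included. A loss is *symmetric* if, for all $x$ and $y$, some $y'$ satisfies $\ell(x,y',\cdot)=1-\ell(x,y,\cdot)$. Define
$$D_x(q,a)=\sup_y\big(\ell(x,y,q)-\ell(x,y,a)\big).$$

**Lemma 17** *If every $\mathcal C(x)$ is separable under $d_x$, then there is an $\varepsilon$-cover for every $\varepsilon>V(\mathrm{fs})$.*

**Proof** For each $x$ and $q$, there is a countable set $S(x,q)\subseteq\mathcal Y$ such that
$$D_x(q,a)=\sup_{y\in S(x,q)}\big(\ell(x,y,q)-\ell(x,y,a)\big)\quad\text{for all }a\in\mathcal C(x).\tag{2}$$
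To construct it, include a maximizing sequence for each $a$ in a countable dense subset of $\mathcal C(x)$. Both sides of (2) are 1-Lipschitz in $a$ under $d_x$, so the equality extends to all of $\mathcal C(x)$. Enumerate each $S(x,q)$.

Fix a fully supervised learner with regret below $\varepsilon$ on every realizable sequence. Let $q(\sigma,x)$ be the law of its action on $x$ after a history $\sigma$ of pairs $(x,y)$.

For all rounds $t_1<\dots<t_m$ and integers $i_1,\dots,i_m$, define an expert as follows. Starting from the empty history $\sigma_0$, it forms $\sigma_j$ by appending $(x_{t_j},y'_j)$ to $\sigma_{j-1}$. Here $y'_j$ is the $i_j$-th element of $S(x_{t_j},q(\sigma_{j-1},x_{t_j}))$. The expert plays $q(\sigma_m,x_t)$ in rounds $t>t_m$, and a fixed action earlier. There are countably many such experts, and they use only the instances.

Suppose that, on some realizable sequence, each expert has gap above $\varepsilon$ infinitely often. Start with the expert having $m=0$. Given the current expert, choose a round $t=t_{m+1}>t_m$ in which its mixed action $q$ has gap above $\varepsilon$. Then $D_{x_t}(q,a_t^*)>\varepsilon$. By (2), we can choose $i_{m+1}$ so that
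$$\ell(x_t,y'_{m+1},q)-\ell(x_t,y'_{m+1},a_t^*)>\varepsilon.$$

Continuing forever gives triples $(x_{t_j},y'_j,a^*_{t_j})$. They form a realizable sequence, because the outcomes are unrestricted. On this sequence the learner's expected gap exceeds $\varepsilon$ in every round, a contradiction. ∎

**Proof of Theorem 5** Under separability, Lemma 17 and Theorem 10 give $V(\mathrm{bf})=\tau\le V(\mathrm{fs})$. A fully supervised learner can generate the bandit bit itself, so $V(\mathrm{fs})\le V(\mathrm{bf})$ always holds. This proves the first part. For the second part, it remains to show that bandit learnability forces separability.

Metric and symmetric losses both satisfy
$$d_x(a,a')\le D_x(q,a)+D_x(q,a').\tag{3}$$
For a metric loss, $d_x$ is the metric itself, and taking $y=a$ gives $D_x(q,a)\ge\int d_x(a,\cdot)\,dq$. For a symmetric loss, $D_x(q,a)=\sup_y|\ell(x,y,q)-\ell(x,y,a)|$. In both cases, (3) follows from the triangle inequality.

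Suppose $V(\mathrm{bf})\le0$, and fix $x$ and $\varepsilon>0$. By Theorem 10, there is an $\varepsilon$-cover $e_1,e_2,\dots$. Let $Q$ be the countable set of mixed actions that these experts play on the constant sequence $x,x,\dots$.

Every $a\in\mathcal C(x)$ has some $q\in Q$ with $D_x(q,a)\le\varepsilon$. Otherwise, choose $i(t)$ taking every value infinitely often. Set $x_t=x$ and $a_t^*=a$, and choose $y_t$ to give $e_{i(t)}$ a gap above $\varepsilon$. This sequence contradicts the cover property.

By (3), $\mathcal C(x)$ is therefore a countable union of sets of diameter at most $2\varepsilon$. Since $\varepsilon>0$ is arbitrary, $\mathcal C(x)$ is separable. ∎

## 5. Conclusion, Discussion, and Future Directions

A single tree parameter gives the optimal universal regret under bandit feedback, and dominated supervision cannot improve it. Among Borel channels, domination is exactly the condition under which this holds for every problem. Revealing the outcome is dominated precisely when the outcome space is countable, which explains the role of countability in the multiclass equivalence.

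Our results concern the leading term of the regret. They give no convergence rate, and the experts need not be computable. We close with three directions.

- How much can dominated supervision improve the lower-order terms? Lemma 13 suggests studying covering numbers of transcript laws.
- The proofs rely on closure under subsequences. For restricted context processes and countably many actions, bandit feedback can be strictly weaker than full supervision (Blanchard et al., 2022). For which pairs of a reward class and a context process does the equivalence survive?
- When the instance space is Polish, can the optimal learner always be made universally measurable in the instances?
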